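\documentclass[11pt,a4paper]{scrartcl}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage{mathtools,amsmath,amssymb,amsthm,bm,dsfont}
\usepackage{hyperref}

\DeclareMathOperator{\CV}{CV}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathds E}
\newcommand{\PP}{\mathds P}
\newcommand{\R}{\mathds R}
\newcommand{\T}{\mathds T}
\newcommand{\one}{\mathds 1}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\risk}{\mathcal E}
\newcommand{\OP}{O_{\mathds P}(n^{-1/2})}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

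\title{The Price of Cross-validating over Monotone Kernels in Shepard's Model with Uniform Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shepard's model requires the choice of a radial kernel, and leave-one-out cross-validation is a natural way to make it.
For a bounded function and one fixed kernel, the score is within $O(n^{-1/2})$ of the risk.
We determine how much of this accuracy survives when the kernel is chosen from the data.
For $n$ uniformly distributed nodes on the circle we construct a function with values $\pm1$ and a finite family of nonincreasing kernels, both depending on $n$, with the following property.
With probability tending to one, every minimizer of the score misses the best risk in the family, and underestimates its own risk, by at least $c\sqrt{\log\log n/n}$.

This order is exact.
For uniformly distributed nodes on a torus, a sphere, or a more general homogeneous domain, the expected supremum of the difference of score and risk over \emph{all} positive nonincreasing kernels is at most $C\|f\|_\infty^2\sqrt{\log\log n/n}$.
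The constant does not depend on the dimension.
If either the monotonicity of the kernels or the uniformity of the nodes is dropped, the difference can be of order one.
\end{abstract}

\section{Introduction}

Suppose that a bounded measurable function $f\colon\Omega\to\R$ is known only through samples $\bm z=(x_i,f(x_i))_{i=1}^n$, whose nodes are drawn independently from a probability measure $\rho$.
Given a distance $d$ on $\Omega$ and a kernel $k$, \emph{Shepard's model} \cite{Shepard68}, also called the Nadaraya--Watson estimator, is
\begin{align*}
  R_k(\bm z)(x)=\frac{\sum_{j=1}^n k(d(x,x_j))f(x_j)}{\sum_{j=1}^n k(d(x,x_j))}.
\end{align*}
Distant nodes should not count more than close ones, so the natural candidates form the class
\begin{align*}
  \K=\{k\colon(0,\infty)\to(0,\infty) : k\text{ is nonincreasing}\}.
\end{align*}
It contains Gaussians of every width and all inverse powers, and the usual compactly supported kernels are limits of its members.
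One would like to pick the kernel with the smallest \emph{risk}, but has access only to the \emph{leave-one-out cross-validation score}. These are
\begin{align*}
  \risk(R_k(\bm z))=\int_\Omega|R_k(\bm z)-f|^2\,\mathrm d\rho
  \quad\text{and}\quad
  \CV(\bm z,k)=\frac1n\sum_{i=1}^n|R_k(\bm z_{-i})(x_i)-f(x_i)|^2,
\end{align*}
where $\bm z_{-i}$ lacks the $i$-th sample.

For a method that is fixed in advance, the two quantities have been compared many times.
Mean square bounds of order $1/n$ for local rules go back to \cite{RW78,DW79}.
Exponential bounds are given in \cite{CM18} for nearest neighbour rules and in \cite{AV22} for a stabilized form of kernel regression.
Bartel and Hielscher \cite{BH22} derive a concentration inequality from uniform error bounds and apply it to Shepard's model with uniform nodes on the circle $\T$.
Their aim is the choice of the kernel.
In \cite[Remark~3.9\,(ii)]{BH22} they reach it by applying the inequality for a fixed kernel to the minimizer of the score.
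As this minimizer depends on the data, the step needs justification.
If it were free, the rate $n^{-1/2}$ of a single kernel would carry over to every family of kernels.

The results on selection that we know of concern small families.
They treat the bandwidth of a given kernel asymptotically \cite{HM85}, a finite set $H$ of bandwidths of the binary kernel at the price $\sqrt{\log|H|/n}$ \cite[Chapter~8]{GKKH02}, or families of bounded combinatorial complexity by data splitting \cite[Chapter~25]{DGL96}.
None of them applies to $\K$, for which no distribution-free bound exists, cf.\ Example~\ref{ex:nonuniform}.

In this paper we show that the step is not free and find its price.
Let
\begin{align*}
  \Delta(\bm z)=\sup_{k\in\K}|\CV(\bm z,k)-\risk(R_k(\bm z))|.
\end{align*}
For a random sample $\bm Z$ with uniform nodes on $\T$ and large $n$ we prove
\begin{align}\label{eq:main}
  c\sqrt{\frac{\log\log n}{n}}
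  \le\sup_{\|f\|_\infty\le1}\E\{\Delta(\bm Z)\}
  \le C\sqrt{\frac{\log\log n}{n}}.
\end{align}
The lower bound reflects an actual loss.
For a suitable function and a suitable finite family $H\subset\K$, both depending on $n$, cross-validation picks a kernel whose risk exceeds the best one in $H$ by this order.
The upper bound says that no family of nonincreasing kernels is worse, and it holds on every homogeneous domain with the same constant.

The iterated logarithm comes from points whose two nearest nodes are almost equally far away.
A steep kernel with short plateaus can decide, separately for many ranges of the distance, whether these two nodes are averaged.
This resembles the square variation of a random walk, studied by Taylor \cite{Taylor72}, Qian \cite{Qian98}, and Lewko and Lewko \cite{LL15}.
From that subject we borrow two ideas: the separation of ordinary from exceptional intervals for the upper bound, and the collection of exceptional intervals over many scales for the lower bound.

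The paper is organized as follows.
Section~\ref{sec:rademacher} provides the estimates for Rademacher sums that we need.
In Section~\ref{sec:framework} we write the difference of score and risk as an average of hold-out errors and arrive at the upper bound in Theorem~\ref{thm:upper}.
Section~\ref{sec:lower} contains the construction, which leads to the lower bound in Theorem~\ref{thm:lower}, and two examples on the role of the assumptions.

\section{Rademacher sums}\label{sec:rademacher}

Throughout, $c$ and $C$ are positive absolute constants which may change from line to line.
In all lemmata, $n$ is larger than an absolute constant.
We put $\lambda_n=\log\log n$.
The symbols $\varepsilon_i$ and $\varepsilon_{ij}$ denote independent uniform signs.
We start with the vector contraction inequality of Maurer \cite{Maurer16}.

\begin{theorem}\label{thm:maurer}
  Let $H$ be countable, and let $g_i\colon H\to\R$ and $\phi_i=(\phi_{ij})_j\colon H\to\R^N$ satisfy $|g_i(h)-g_i(h')|\le\|\phi_i(h)-\phi_i(h')\|_2$ for all $h,h'\in H$ and each of finitely many indices $i$.
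  Then
  \begin{align*}
    \E\sup_{h\in H}\sum_i\varepsilon_ig_i(h)\le\sqrt2\,\E\sup_{h\in H}\sum_{i,j}\varepsilon_{ij}\phi_{ij}(h).
  \end{align*}
\end{theorem}

The next statement is Dudley's entropy bound in two cases where the covering numbers at radius $\delta\sigma$ are at most $(2/\delta)^C$ for $0<\delta<1$, cf.\ \cite[Theorems~8.1.6 and 8.3.18]{Vershynin18}.

\begin{lemma}\label{lem:dudley}
  Let $\mathcal A\subset\R^N$ consist of vectors of Euclidean norm at most $\sigma$, and assume one of the following.
  \begin{enumerate}[(i)]
    \item There is $V\colon\mathcal A\to[0,\sigma^2]$ with $\|a-a'\|_2^2\le|V(a)-V(a')|$ for all $a,a'\in\mathcal A$.
    \item We have $\sigma^2=N$, and $\mathcal A$ consists of the indicator vectors of a set system of VC dimension at most two.
  \end{enumerate}
  Then $\big\|\sup_{a\in\mathcal A}|\sum_j\varepsilon_ja_j|\big\|_{L_p}\le C\sigma\sqrt p$ for all $p\ge1$.
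\end{lemma}

We also use the Efron--Stein inequality \cite[Theorem~3.1]{BLM13}.
For a square-integrable function $Y$ of independent variables it reads
\begin{align}\label{eq:es}
  \Var Y\le\sum_j\E(Y-Y_j')_+^2\le\sum_j\E(Y-Y_j)^2.
\end{align}
Here $Y_j'$ arises by resampling the $j$-th variable, and $Y_j$ is any function of the other variables.

The following lemma is a two-parameter relative of the square variation bounds in \cite{Qian98,LL15}.
Let $q$ be the power of two in $[\sqrt n,2\sqrt n)$.
We tile $[0,1)^2$ by half-open \emph{grid squares} of side $1/q$.

\begin{lemma}\label{lem:intervals}
  Let $(s_i,t_i,\chi_i)$, $1\le i\le n'\le n$, be independent and identically distributed with $0\le s_i<t_i<1$ and $\chi_i\in\{0,1\}$.
  Assume $\PP\{\chi_i=1,\,(s_i,t_i)\in Q\}\le50q^{-2}$ for every grid square $Q$, and put $\Gamma(I)=\sum_i\varepsilon_i\chi_i\one\{s_i,t_i\in I\}$.
  Then
  \begin{align*}
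    \E\sup_{\F}\sum_{I\in\F}|\Gamma(I)|\le C\sqrt{n\lambda_n},
  \end{align*}
  where $\F$ runs over all families of disjoint subintervals of $[0,1)$.
\end{lemma}

\begin{proof}
  Let $p=\lambda_n$ and $\delta=\sqrt{p/n}\ge1/q$.
  The intervals of length at most $\delta$ together contribute at most $\sum_i\chi_i\one\{t_i-s_i\le\delta\}$.
  This has expectation at most $Cn\delta=C\sqrt{np}$.

  A longer interval $I$ satisfies $2^{-l-1}<|I|\le2^{-l}$ for some $l\ge0$ with $2^{-l}>\delta$.
  We assign to it a window $D=[j2^{-l},(j+2)2^{-l})$, $0\le j<2^l$, that contains it.
  Then $|D|<4|I|$, so each window is assigned to at most three members of $\F$.
  Put $M(D)=\sup_{I\subset D}|\Gamma(I)|$.
  The number $N_D$ of indices with $\chi_i=1$ and $s_i,t_i\in D$ is binomial with mean at most $50n|D|^2$.
  Since $n|D|^2\ge p$, we have $\|N_D\|_{L_p}\le C(\E N_D+p)\le Cn|D|^2$.

  The sets $\{i:s_i,t_i\in I\}$ shatter no three indices, because an interval containing the smallest $s_i$ and the largest $t_i$ contains all three pairs.
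  Lemma~\ref{lem:dudley}\,(ii), applied conditionally, gives $\|M(D)\|_{L_p}\le C_0\sqrt{np}\,|D|$ with an absolute constant $C_0$.
  For $\Lambda_D=\mathrm eC_0\sqrt{np}\,|D|$ it follows that
  \begin{align*}
    \E(M(D)-\Lambda_D)_+\le\Lambda_D^{1-p}\,\E M(D)^p\le\mathrm e^{-p}\Lambda_D=\frac{\Lambda_D}{\log n}.
  \end{align*}
  The long intervals of any family contribute at most
  \begin{align*}
    4\mathrm eC_0\sqrt{np}+3\sum_D(M(D)-\Lambda_D)_+.
  \end{align*}
  There are at most $C\log n$ levels $l$, and the windows of one level have total length two.
  Taking expectations finishes the proof.
\end{proof}

\section{General framework}\label{sec:framework}

Let $\bm Z=(X_i,f(X_i))_{i=1}^n$ with independent $\rho$-distributed nodes $X_i$.
We bound $\E\{\Delta(\bm Z)\}$ in three steps.
First we remove the dependence between training and validation nodes, at the cost of a modified loss.
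Then we show that this loss is a Lipschitz function of Shepard weights.
Finally we estimate the Rademacher averages of these weights.
The domain enters only through the following property.

\begin{definition}\label{def:hom}
  Let $d\colon\Omega\times\Omega\to[0,\infty)$ be symmetric and measurable.
  We call $(\Omega,d,\rho)$ \emph{homogeneous} if $F(r)=\rho\{y:d(x,y)\le r\}$ does not depend on $x$, is continuous, and vanishes at $r=0$.
\end{definition}

\begin{remark}\label{rem:hom}
  \begin{enumerate}[(i)]
    \item Tori and spheres of any dimension and the rotation group are homogeneous, with geodesic distance and uniform measure.
    Bounded noise is covered as well: replace $\Omega$ by $\Omega\times[0,1]$ and let $d$ ignore the second coordinate.
    \item For fixed $x$ the variables $F(d(x,X_j))$ are independent and uniform on $[0,1]$, and almost surely $d(x,X_j)$ is a nondecreasing function of $F(d(x,X_j))$.
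    We may therefore regard a kernel as a nonincreasing function of $F(d)$, or of any increasing transform of $F(d)$.
    \item Step functions in $\K$ with finitely many rational jumps and rational values approximate a given $k\in\K$ at its continuity points and at any finite set of further points.
    Hence all suprema over $\K$ below may be taken over this countable subclass.
  \end{enumerate}
\end{remark}

From now on the domain is homogeneous.
By scaling we assume $\|f\|_\infty\le1/2$ in the proofs, so that $\xi_j=f(X_j)-f(x)$ satisfies $|\xi_j|\le1$.
For $S\subset[n]=\{1,\dots,n\}$ let
\begin{align*}
  \ell_k(x,S)=\bigg(\frac{\sum_{j\in S}k(d(x,X_j))\,\xi_j}{\sum_{j\in S}k(d(x,X_j))}\bigg)^2,
  \qquad\ell_k(x,\emptyset)=0,
\end{align*}
be the loss of the model built from the samples in $S$.
With $\theta=5/4$ we define the modified loss
\begin{align*}
  \tilde\ell_k(x,B)=\sum_{S\subset B}\theta^{|S|}(1-\theta)^{|B\setminus S|}\,\ell_k(x,S).
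\end{align*}
Formally, this keeps every node of $B$ with ``probability'' $5/4$.
Extrapolating a subsampling formula beyond one in this way is the idea behind the estimator of Good and Toulmin \cite{GT56}.

\begin{lemma}\label{lem:holdout}
  Let the random set $B\subset[n]$ be independent of $\bm Z$ and contain each index independently with probability $4/5$.
  Then for all $k\in\K$
  \begin{align*}
    \CV(\bm Z,k)-\risk(R_k(\bm Z))
    =\E_B\bigg\{\frac5n\sum_{i\notin B}\tilde\ell_k(X_i,B)-\int_\Omega\tilde\ell_k(x,B)\,\mathrm d\rho(x)\bigg\}.
  \end{align*}
\end{lemma}

\begin{proof}
  For $S\subset D\subset[n]$, the coefficient of $\ell_k(x,S)$ in $\E_B\{\tilde\ell_k(x,B\cap D)\}$ is
  \begin{align*}
    \big(\tfrac45\theta\big)^{|S|}\big(\tfrac45(1-\theta)+\tfrac15\big)^{|D\setminus S|}=\one\{S=D\}.
  \end{align*}
  The choice $D=[n]$ gives the risk after integration.
  The choice $D=[n]\setminus\{i\}$ gives $\ell_k(X_i,D)=5\,\E_B\{\one\{i\notin B\}\tilde\ell_k(X_i,B)\}$, since the event $i\notin B$ is independent of $B\cap D$.
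\end{proof}

To analyse $\tilde\ell_k(x,B)$ we number the $m=|B|$ nodes of $B$ by increasing distance from $x$.
For $1\le a\le m$ let $w^{(a)}$ be the vector $(k(d(x,X_j)))_{j=a}^m$, normalized to have sum one.
Sorting the sets $S$ by their smallest element, we obtain
\begin{align}\label{eq:series}
  \tilde\ell_k(x,B)=\frac54\sum_{a=1}^m\Big(-\frac14\Big)^{a-1}\Phi_{a,k}(x),
  \qquad\Phi_{a,k}(x)=\Phi\big(w^{(a)},(\xi_j)_{j=a}^m\big),
\end{align}
where, for vectors of length $r$,
\begin{align*}
  \Phi(w,\xi)=\sum_{1\in S\subset[r]}\theta^{|S|-1}(1-\theta)^{r-|S|}
  \bigg(\frac{\sum_{j\in S}w_j\xi_j}{\sum_{j\in S}w_j}\bigg)^2.
\end{align*}
The coefficients have an exponentially large absolute sum, but they cancel.

\begin{lemma}\label{lem:phi}
  Let $\xi\in[-1,1]^r$, and let $w,w'\in(0,1]^r$ have nonincreasing entries that sum to one.
  Then
  \begin{align*}
    |\Phi(w,\xi)|\le C
    \quad\text{and}\quad
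    |\Phi(w,\xi)-\Phi(w',\xi)|\le C\big(|\langle w-w',\xi\rangle|+\|w-w'\|_2\big).
  \end{align*}
\end{lemma}

\begin{proof}
  Let $\psi(y)=1-\theta+\theta\mathrm e^{-y}$.
  For $J\subset[r]$ and $t\ge0$ put
  \begin{align*}
    P_J=\sum_{J\cup\{1\}\subset S\subset[r]}\theta^{|S|-1}(1-\theta)^{r-|S|}\mathrm e^{-t\sum_{j\in S}w_j}
    =\mathrm e^{-tw_1}\prod_{j\in J\setminus\{1\}}\theta\mathrm e^{-tw_j}\prod_{j\notin J\cup\{1\}}\psi(tw_j).
  \end{align*}
  From $y^{-2}=\int_0^\infty t\mathrm e^{-ty}\,\mathrm dt$ we get
  \begin{align*}
    \Phi(w,\xi)=\int_0^\infty t\,g(t)\,\mathrm dt
    \quad\text{with}\quad
    g(t)=\sum_{i,j}w_iw_j\xi_i\xi_jP_{\{i,j\}}.
  \end{align*}
  Since $-1/4\le\psi(y)\le\mathrm e^{-y}$, we have $|\psi(y)|\le\mathrm e^{-\min\{y,1\}}$.
  Moreover,
  \begin{align*}
    tw_1+\sum_{j\ge2}\min\{tw_j,1\}\ge\sqrt t-1.
  \end{align*}
  This is clear if $t<1$ or $\sqrt t\,w_1\ge1$.
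  Otherwise $w_j\le w_1$ shows that the $j$-th summand is at least $\sqrt t\,w_j$.
  Consequently $|P_J|\le C\mathrm e^{-\sqrt t}$ for $|J|\le3$, which proves the first assertion.

  The same estimate holds if one factor with index $l\ge2$ is omitted from $P_J$.
  As $|\mathrm e^{-y}-\psi(y)|\le y$, this yields
  \begin{align}\label{eq:addl}
    |P_{J\cup\{l\}}-\theta P_J|\le Ctw_l\,\mathrm e^{-\sqrt t}
    \quad\text{for }|J|\le2,\ l\notin J\cup\{1\}.
  \end{align}
  The first formula for $P_J$ shows $\partial P_J/\partial w_l=-tP_{J\cup\{l\}}$, and therefore
  \begin{align*}
    \frac{\partial g}{\partial w_l}
    =2\xi_l\sum_jw_j\xi_jP_{\{j,l\}}-t\sum_{i,j}w_iw_j\xi_i\xi_jP_{\{i,j,l\}}.
  \end{align*}
  For $l\ge2$ we apply \eqref{eq:addl} to the terms whose summation indices differ from $l$.
  In each of the two sums, the remaining terms have coefficients of total modulus at most $2w_l$.
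  Thus
  \begin{align*}
    \Big|\frac{\partial g}{\partial w_l}-2\theta\xi_l\sum_jw_j\xi_jP_{\{j\}}+\theta t\,g(t)\Big|
    \le Cw_l(1+t)^2\mathrm e^{-\sqrt t}.
  \end{align*}
  For $l=1$ the same holds without the factor $w_l$.
  Integration gives $\nabla_w\Phi=\alpha\xi+\beta\one+\zeta$ with scalars $\alpha,\beta$ and a vector $\zeta$ such that $|\alpha|\le C$ and $\|\zeta\|_2\le C$.
  The admissible vectors $w$ form a convex set and $\langle w-w',\one\rangle=0$, so the mean value theorem proves the second assertion.
\end{proof}

In particular $|\tilde\ell_k|\le C$ by \eqref{eq:series}.
Centring the summands in Lemma~\ref{lem:holdout}, we obtain
\begin{align}\label{eq:centred}
  |\CV(\bm Z,k)-\risk(R_k(\bm Z))|\le\frac5n\,\E_B|G_k|+\frac C{\sqrt n},
  \quad
  G_k=\sum_{i\notin B}\Big(\tilde\ell_k(X_i,B)-\int_\Omega\tilde\ell_k(\cdot,B)\,\mathrm d\rho\Big),
\end{align}
where we used $\E|5(n-|B|)/n-1|\le2/\sqrt n$.
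This gives the rate for a single kernel, which we record for use in Section~\ref{sec:lower}.

\begin{corollary}\label{cor:single}
  On a homogeneous domain, every fixed $k\in\K$ satisfies
  \begin{align*}
    \E|\CV(\bm Z,k)-\risk(R_k(\bm Z))|\le C\|f\|_\infty^2\,n^{-1/2}.
  \end{align*}
\end{corollary}

\begin{proof}
  Given $B$ and its nodes, $G_k$ is a sum of at most $n$ independent, centred, bounded variables.
\end{proof}

We turn to the supremum over $\K$.
In the next two lemmata, $X_1,\dots,X_m$ are the training nodes and $X_1',\dots,X_{n'}'$ with $n'\le n$ are the validation nodes.
All of them are independent with law $\rho$.
The delicate quantity is the ratio of the two largest weights.

\begin{lemma}\label{lem:ratio}
  Let $n/8\le m\le n$, and let $r_1(x)\le r_2(x)$ be the two smallest of the distances $d(x,X_j)$.
  Then
  \begin{align*}
    \E\sup_{k\in\K}\sum_i\varepsilon_i\frac{k(r_2(X_i'))}{k(r_1(X_i'))}\le C\sqrt{n\lambda_n}.
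  \end{align*}
\end{lemma}

\begin{proof}
  \emph{Change of variables.}
  For fixed $x$, the pair $(u_1,u_2)=(F(r_1(x)),F(r_2(x)))$ has the density $m(m-1)(1-u_2)^{m-2}$ on $0<u_1<u_2<1$.
  Let $\varphi(u)=1-(1-u)^{m/5}$ and $(s(x),t(x))=(\varphi(u_1),\varphi(u_2))$.
  The function $\varphi$ is concave, and
  \begin{align}\label{eq:jacobi}
    m^2(1-u_2)^{(m-5)/2}\le25\,\varphi'(u_2)^2\le25\,\varphi'(u_1)\varphi'(u_2).
  \end{align}
  So $(s(x),t(x))$ has a density bounded by $25$.
  Given the training nodes, the pairs $(s_i,t_i)=(s(X_i'),t(X_i'))$ are independent with a common random law $\nu$, and $\E\nu(Q)\le25q^{-2}$ for every grid square $Q$.

  \emph{Concentration of $\nu$.}
  We claim
  \begin{align}\label{eq:varnu}
    \sum_{Q\subset[0,1-1/q)^2}\Var\nu(Q)\le Cn^{-3/2}.
  \end{align}
  In these squares $u_2\le u_*=5m^{-1}\log q$.
  Now $\E\nu(Q)^2$ is the probability that two independent $\rho$-distributed points $x,x'$ are both mapped to $Q$.
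  We split this event into two cases.

  In the first case the two nearest nodes of $x$ and those of $x'$ are four different nodes.
  Let $U$ and $U'$ be the balls around $x$ and $x'$ of measure $u_2$ and $u_2'$.
  The other $m-4$ nodes have to avoid both.
  With $\alpha=1-\rho(U\cup U')$, the probability of this case is at most
  \begin{align*}
    m^2(m-1)^2\int\E_{x,x'}\{\alpha^{m-4}\}\,\mathrm du_1\,\mathrm du_2\,\mathrm du_1'\,\mathrm du_2',
  \end{align*}
  where both increasing pairs range over the preimage of $Q$.
  For $\beta=(1-u_2)(1-u_2')$ we have $\alpha\le\beta+\rho(U\cap U')$ and $\alpha\le\sqrt\beta$.
  Hence
  \begin{align*}
    \alpha^{m-4}\le\beta^{m-4}+m\,\rho(U\cap U')\,\beta^{(m-5)/2}.
  \end{align*}
  By the symmetry of $d$, the mean of $\rho(U\cap U')$ over $x,x'$ is $u_2u_2'\le u_*^2$.
  Using \eqref{eq:jacobi}, we bound the probability of the first case by
  \begin{align*}
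    (1-u_*)^{-4}(\E\nu(Q))^2+mu_*^2(25q^{-2})^2\le(\E\nu(Q))^2+C\frac{\log^2n}{nq^4}.
  \end{align*}
  Summed over $Q$, the last term is at most $Cn^{-2}\log^2n$.

  In the second case $x$ and $x'$ share one of their two nearest nodes.
  Here we treat all squares at once.
  Fix $x$ and the training nodes, and let $I\times I'\subset[0,1-1/q)^2$ be the grid square containing $(s(x),t(x))$.
  Then $x'$ must satisfy $\varphi(F(d(x',X_j)))\in I\cup I'$ for one of two given nodes $X_j$.
  By the concavity of $\varphi$, this has probability at most $4|\varphi^{-1}(I')|$.
  On $\varphi^{-1}(I')$ we have $\varphi'\ge\frac m5(1-\varphi)\ge\frac m{10}(1-t(x))$.
  So the second case has total probability at most
  \begin{align*}
    \frac{40}{qm}\,\E\frac1{1-t(x)}
    =\frac{40}{qm}\int_0^1m(m-1)\,u(1-u)^{4m/5-2}\,\mathrm du
    \le Cn^{-3/2}.
  \end{align*}
  This proves \eqref{eq:varnu}.

  \emph{Reduction to intervals.}
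  Put $\chi_i=0$ if $t_i\ge1-1/q$ or if $(s_i,t_i)$ lies in a grid square with $\nu(Q)>50q^{-2}$, and put $\chi_i=1$ otherwise.
  A square with $\nu(Q)>50q^{-2}$ satisfies $\nu(Q)\le q^2(\nu(Q)-\E\nu(Q))^2$.
  By \eqref{eq:varnu} we get $\PP\{\chi_i=0\}\le25/q+Cq^2n^{-3/2}\le Cn^{-1/2}$.
  The ratios lie in $[0,1]$, so these indices contribute at most $C\sqrt n$.

  Regard $k$ as a function on $(0,1)$, as in Remark~\ref{rem:hom}\,(ii).
  A Poisson process of unit intensity cuts $\R$ into intervals.
  Their preimages under the monotone map $\log k$ partition $(0,1)$ into intervals, and $s<t$ fall into the same one with probability $k(t)/k(s)$.
  Thus $\sum_i\varepsilon_i\chi_ik(t_i)/k(s_i)$ is an average of sums $\sum_{I\in\F}\Gamma(I)$.
  Lemma~\ref{lem:intervals}, applied conditionally on the training nodes, completes the proof.
\end{proof}

Three almost equal distances are much rarer than two.
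For this reason a cruder argument suffices for all other weights.

\begin{lemma}\label{lem:weights}
  For $n/2\le m\le n$ and $1\le a\le m$ we have
  \begin{align*}
    \E\sup_{k\in\K}\sum_i\varepsilon_i\Phi_{a,k}(X_i')\le C\,2^a\sqrt{n\lambda_n}.
  \end{align*}
\end{lemma}

\begin{proof}
  For $a>m-2$ the trivial bound $Cn$ suffices, so let $a\le m-2$.
  For a validation node $x$, let $d_1<\dots<d_m$ be the ordered values of $mF(d(x,X_j))$ and put $d_{m+1}=m$.
  We regard $k$ as a function of these values.

  \emph{Two quantities that do not depend on the kernel.}
  Let
  \begin{align*}
    \kappa=(a+2)\kappa_0,\qquad
    \kappa_0=\max_{1\le j\le m+1}\max\Big\{\frac j{1+d_j},\frac{1+d_j}j\Big\}.
  \end{align*}
  For $y\ge6$, Chernoff's bounds give $\PP\{j>y(1+d_j)\}\le\one\{j>y\}(\mathrm e/y)^j$ and $\PP\{1+d_j>yj\}\le\mathrm e^{-yj/16}$.
  So $\kappa_0$ has an exponential tail, and $\|\kappa\|_{L_{48}}\le Ca$.
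  Let $N(t)$ count the indices $j\ge a$, $j\ne a+1$, with $d_j\le t$.
  For $j\ge a$ and $d_j\le t<d_{j+1}$ we have $(j+1)/(a+2)\le\max\{1,j-a\}=N(t)\le j$.
  Hence
  \begin{align}\label{eq:count}
    (1+t)/\kappa\le N(t)\le\kappa(1+t)\quad\text{for }d_a\le t\le m.
  \end{align}

  Let $l\ge0$ be minimal such that $[d_a,d_{a+2})$ contains a multiple of $2^{-l}$, and let $\tau(x)$ be the smallest such multiple.
  We call $l$ the level of $\tau(x)$.
  If $l\ge1$, then $d_a,d_{a+1},d_{a+2}$ are all within $2^{-l}$ of $\tau(x)$.
  Therefore $\PP\{\tau(x)=\tau\}\le C8^{-l}$ for every dyadic rational $\tau$ of level $l$.
  Further, $N(\tau(x))=1$ and \eqref{eq:count} give $\kappa\ge1+\tau(x)$.
  By H\"older's inequality,
  \begin{align*}
    \E\{\kappa^4\one\{\tau(x)=\tau\}\}\le(1+\tau)^{-4}\|\kappa\|_{L_{48}}^8\PP\{\tau(x)=\tau\}^{5/6}.
  \end{align*}
  Let $\kappa_i$ be the value of $\kappa$ at $X_i'$ and $\sigma_\tau^2=\sum_{i:\tau(X_i')=\tau}\kappa_i^4$.
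  Jensen's inequality yields
  \begin{align}\label{eq:strata}
    \sum_\tau\E\sigma_\tau
    \le Ca^4\sqrt n\sum_{l\ge0}2^{-5l/4}\sum_{j\ge0}(1+j2^{-l})^{-2}
    \le Ca^4\sqrt n.
  \end{align}

  \emph{Three features that determine the weights.}
  Write $\tau=\tau(x)$, $k_\tau(t)=k(\max\{t,\tau\})$, and $A=k(\tau)+\int_0^mk_\tau(t)\,\mathrm dt$.
  We define two numbers in $[0,1]$ and a vector $b=(b_j)_{j=a}^m$ by
  \begin{align*}
    u=\frac{k(d_{a+1})}{k(d_a)},\qquad
    \omega=\frac{k(d_a)-k(\tau)}{k(d_a)-k(\tau)+A},\qquad
    b_j=\one\{j\ne a+1\}\frac{k_\tau(d_j)}A.
  \end{align*}
  For $0<y<k(\tau)$, the set $\{k_\tau>y\}$ is an interval from $0$ to some $t_y\le m$ that contains $\tau$, and $A=\int_0^{k(\tau)}(1+t_y)\,\mathrm dy$.
  Thus $b$ is an average of the vectors
  \begin{align*}
    \frac{e(t)}{1+t},\qquad e(t)=\big(\one\{j\ne a+1,\ d_j\le t\}\big)_{j=a}^m,\qquad\tau\le t\le m,
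  \end{align*}
  and of their left limits at points $t>\tau$.
  The averaging measure depends only on $k$ and $\tau$.
  By \eqref{eq:count} we have $1/\kappa\le\|b\|_1\le\kappa$.

  Let $e_j$ denote the unit vectors, and let $w^\circ$ be the normalization to sum one of $\omega e_a+(1-\omega)b$.
  Since $d_a\le\tau<d_{a+2}$, the vector $w^\circ$ is proportional to $(\one\{j\ne a+1\}k(d_j))_{j=a}^m$.
  Hence $w^{(a)}$ is the normalization of $w^\circ+uw^\circ_ae_{a+1}$.

  Consider the Euclidean norm given by $\|v\|_x^2=\langle v,\xi\rangle^2+\langle v,\one\rangle^2+\|v\|_2^2$.
  It satisfies $\|v\|_x\le\sqrt3\|v\|_1$.
  For nonzero vectors $v,v'\ge0$ it follows that
  \begin{align*}
    \Big\|\frac v{\|v\|_1}-\frac{v'}{\|v'\|_1}\Big\|_x
    \le\frac{\|v-v'\|_x+\sqrt3\,|\langle v-v',\one\rangle|}{\|v\|_1}
    \le\frac{3\|v-v'\|_x}{\|v\|_1}.
  \end{align*}
  We apply this to both normalizations, where $\|v\|_1\ge1/\kappa$ and $\|v\|_1\ge1$, respectively.
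  With Lemma~\ref{lem:phi}, and with primes marking the features of a second kernel $k'$, we get
  \begin{align*}
    |\Phi_{a,k}(x)-\Phi_{a,k'}(x)|\le C\big(|u-u'|+\kappa^2|\omega-\omega'|+\kappa\|b-b'\|_x\big).
  \end{align*}
  By Theorem~\ref{thm:maurer} it remains to bound the Rademacher averages of $u$, of $\kappa^2\omega$, and of the vector $\kappa(\langle b,\xi\rangle,\langle b,\one\rangle,b)$.

  \emph{The feature $u$.}
  Let $S$ be a uniformly random subset of the training nodes.
  Let $E_i$ be the event that $S$ contains the $a$-th and the $(a+1)$-th nearest node of $X_i'$ but no nearer one.
  It has probability $2^{-a-1}$ and does not involve $k$.
  On $E_i$, the feature $u_i$ of $X_i'$ equals the ratio $u_i^S$ from Lemma~\ref{lem:ratio} for the training set $S$.
  So $\sum_i\varepsilon_iu_i=2^{a+1}\E_S\sum_i\varepsilon_i\one_{E_i}u_i^S$.
  By Jensen's inequality we may move $\E_S$ in front of the supremum and then omit the indicators.
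  As $\PP\{|S|<n/8\}\le\mathrm e^{-cn}$, Lemma~\ref{lem:ratio} gives the bound $C2^a\sqrt{n\lambda_n}$.

  \emph{The features $\omega$ and $b$.}
  We condition on all nodes and treat the validation nodes with a given value of $\tau$ separately.
  Among them, $\omega$ is a nonincreasing function of $d_a$ with values in $[0,1]$.
  Summation by parts and Doob's inequality bound the Rademacher average of $\kappa^2\omega$ by $2\sigma_\tau$.

  For the last feature it suffices, by convexity, to take the supremum over the vectors $e(t)/(1+t)$.
  We fix $j\ge1$ and consider those $t\in[\tau,m]$ with $2^{j-1}\le1+t\le2^j$.
  Let $N_i$ and $e_i(t)$ belong to $X_i'$, and put $V(t)=3\cdot2^j\sum_i\kappa_i^3N_i(t)$.
  By \eqref{eq:count},
  \begin{align*}
    \sum_i\kappa_i^2\|e_i(t)-e_i(t')\|_{X_i'}^2\le|V(t)-V(t')|
    \quad\text{and}\quad
    \sum_i\kappa_i^2\|e_i(t)\|_{X_i'}^2\le V(t)\le3\cdot4^j\sigma_\tau^2.
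  \end{align*}
  We apply Lemma~\ref{lem:dudley}\,(i) and divide by $1+t\ge2^{j-1}$.
  The supremum over this range of $t$ then has $L_p$-norm at most $C\sigma_\tau\sqrt p$.
  There are at most $C\log n$ ranges.
  With $p=\lambda_n$, the maximum over them has expectation at most $(C\log n)^{1/p}C\sigma_\tau\sqrt p\le C\sigma_\tau\sqrt{\lambda_n}$.
  Summing over $\tau$ with \eqref{eq:strata} and using $a^4\le C2^a$ proves the lemma.
\end{proof}

We can now combine the three steps.

\begin{theorem}\label{thm:upper}
  Let $(\Omega,d,\rho)$ be homogeneous, $f\colon\Omega\to\R$ bounded and measurable, and $n\ge3$.
  Then
  \begin{align*}
    \E\sup_{k\in\K}|\CV(\bm Z,k)-\risk(R_k(\bm Z))|\le C\|f\|_\infty^2\sqrt{\frac{\log\log n}n}
  \end{align*}
  with an absolute constant $C$.
\end{theorem}

\begin{proof}
  For bounded $n$ the claim follows from $\Delta\le4\|f\|_\infty^2$, so let $n$ be large.
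  By \eqref{eq:centred} we have to show $\E\sup_k|G_k|\le C\sqrt{n\lambda_n}$.
  The event $|B|<n/2$ has probability at most $\mathrm e^{-cn}$, and $|G_k|\le Cn$.
  So we may fix $B$ with $|B|\ge n/2$.
  For any fixed kernel $k_0$,
  \begin{align*}
    \sup_k|G_k|\le|G_{k_0}|+\sup_k(G_k-G_{k_0})+\sup_k(G_{k_0}-G_k).
  \end{align*}
  We symmetrize conditionally on the nodes in $B$ and then use \eqref{eq:series} and Lemma~\ref{lem:weights}.
  This gives
  \begin{align*}
    \E\sup_k|G_k|
    \le C\sqrt n+4\,\E\sup_k\sum_{i\notin B}\varepsilon_i\tilde\ell_k(X_i,B)
    \le C\sqrt n+C\sum_{a\ge1}4^{-a}2^a\sqrt{n\lambda_n},
  \end{align*}
  as required.
\end{proof}

\begin{remark}\label{rem:upper}
  \begin{enumerate}[(i)]
    \item If $\hat k$ minimizes the score over any $H\subset\K$, then
    \begin{align*}
      \risk(R_{\hat k}(\bm Z))-\inf_{k\in H}\risk(R_k(\bm Z))\le2\Delta(\bm Z).
    \end{align*}
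    On homogeneous domains, Theorem~\ref{thm:upper} therefore gives a guarantee of the kind sought in \cite[Remark~3.9\,(ii)]{BH22}, regardless of the size of $H$.
    \item Compactly supported nonincreasing kernels are covered if the model takes the value of the nearest node wherever its denominator vanishes.
    This is the limit of the models with kernels $k(t)+\delta\mathrm e^{-t/\delta}$ as $\delta\to0$.
    \item The proof uses only that $\xi_j$ is a bounded function of $x$ and $X_j$.
    Let $f$ have Lipschitz constant $L$, and let $\K_h$ consist of the nonincreasing kernels with support $[0,1/h]$.
    Let $\Xi$ be the event from \cite[Section~4]{BH22} that all leave-one-out mesh norms are below $1/h$.
    On $\Xi$, clipping the $\xi_j$ at $\pm L/h$ changes neither score nor risk, so
    \begin{align*}
      \E\Big\{\one_\Xi\sup_{k\in\K_h}|\CV(\bm Z,k)-\risk(R_k(\bm Z))|\Big\}
      \le C\frac{L^2}{h^2}\sqrt{\frac{\log\log n}n}.
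    \end{align*}
    For comparison, the bound of \cite[Theorem~4.4]{BH22} is at least of order $\sqrt n\,L^2/h^2$.
    It concerns a single kernel and the risk of $R_k(\bm Z_{-1})$.
  \end{enumerate}
\end{remark}

\section{Lower bounds on the circle}\label{sec:lower}

We now show that the iterated logarithm cannot be removed.
As in \cite{BH22}, the domain is $\T=\R/\mathds Z$, and until Section~\ref{ss:assumptions} the nodes are uniform.
In Sections~\ref{ss:construction} and \ref{ss:overfit} we measure distances in units of $1/n$, so that the mean gap between adjacent nodes is one.
We write $\OP$ for random variables that are bounded in probability after multiplication by $\sqrt n$.

\subsection{Construction}\label{ss:construction}

Let $\F$ be a finite family of disjoint intervals of the form $[a,b)\subset(0,\infty)$.
Let $\varphi_\F(t)$ be the left endpoint of the member of $\F$ containing $t$, and $\varphi_\F(t)=t$ if there is none.
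For $\beta>0$ the kernels
\begin{align}\label{eq:plateau}
  k_{\F,\beta}(t)=\exp(-\beta\varphi_\F(t))
\end{align}
belong to $\K$.
As $\beta\to\infty$, their models converge pointwise to the following rule $R_\F$.
If the distance from $x$ to the nearest node lies in some $I\in\F$, it averages the values at all nodes whose distance from $x$ lies in $I$.
Otherwise it returns the value at the nearest node.
Scores and risks converge too, so Corollary~\ref{cor:single} holds for $R_\F$.

Let $\D$ be the set of dyadic subintervals $I$ of $[1,2)$ with $n^{-2/5}\le|I|\le n^{-1/3}$.
They form $J$ levels, where $c\log n\le J\le C\log n$.
We use all disjoint families $\F\subset\D$ and one further family $\F_0=\{I_0\}$.
The deterministic interval $I_0\subset[1,2)$ will be specified later.

The function is first chosen at random.
We divide $\T$ into $n^6$ equal arcs and draw uniform signs $y_1,\dots,y_n$, independent of each other and of the nodes.
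On an arc that contains nodes, $f$ takes the sign $y_i$ of the one with the smallest index.
On all other arcs it takes fresh independent signs.
Then $f$ is independent of the nodes, and $f(X_i)=y_i$ for all $i$ except with probability at most $n^{-4}$.

From now on $R_\F$ and its score $\CV_\F$ are computed from the data $(X_i,y_i)$, and we put
\begin{align*}
  \risk_\F=1+\int_\T R_\F^2\,\mathrm d\rho.
\end{align*}
This differs from $\int(R_\F-f)^2\,\mathrm d\rho$ by $2\int R_\F f\,\mathrm d\rho$.
The function $R_\F$ can jump only where the nearest node changes or where the distance to a node crosses an endpoint of a member of $\F$.
So it is constant on each of at most $n^2$ arcs.
By Doob's inequality, the largest modulus of an integral of $f$ over an arc has expectation at most $Cn^{-3}$.
Hence
\begin{align}\label{eq:surrogate}
  \E\max_\F\Big|\int_\T(R_\F-f)^2\,\mathrm d\rho-\risk_\F\Big|\le\frac Cn.
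\end{align}
Together with Corollary~\ref{cor:single}, applied conditionally on $f$, this gives
\begin{align}\label{eq:fixedF}
  \E|\risk_\F-\CV_\F|\le Cn^{-1/2}\quad\text{for each of our families }\F.
\end{align}

The risk is additive over the intervals.
If $d_1(x)$ is the distance from $x$ to the nearest node, then
\begin{align*}
  \risk_\F=2-\sum_{I\in\F}V(I),\qquad
  V(I)=\int_\T\one\{d_1(x)\in I\}\big(1-R_{\{I\}}(x)^2\big)\,\mathrm d\rho(x).
\end{align*}
We put $\mu(\F)=\sum_{I\in\F}\E V(I)$.
The next lemma shows that all risks stay close to their means simultaneously.

\begin{lemma}\label{lem:risk}
  For every interval $I\subset[1,2)$ we have $0\le\E V(I)\le2|I|^2$.
  Moreover,
  \begin{align*}
    \max_\F|\risk_\F-2+\mu(\F)|=\OP,
  \end{align*}
  where the maximum is over $\F_0$ and all disjoint families $\F\subset\D$.
\end{lemma}

\begin{proof}
  Let $U$ be the set of points that have at least two nodes at a distance in $I$.
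  The integrand of $V(I)$ lies in $[0,1]$ and vanishes outside $U$.
  Since $\PP\{x\in U\}\le\binom n2(2|I|/n)^2$, the first claim follows.

  Deleting $X_j$ changes the integrand only at points of $U$ within distance $2$ of $X_j$.
  Let $m_j$ be the measure of this set.
  Then $\sum_jm_j$ is the integral over $U$ of the number of nodes within distance $2$.
  The same union bound shows that its mean is at most $2|I|^2(2+4)$, so $\E m_j\le12|I|^2/n$.
  Also $m_j\le2|I|N_j/n$, where $N_j$ counts the nodes within distance $4$ of $X_j$ and satisfies $\E N_j^4\le C$.
  By \eqref{eq:es} and H\"older's inequality,
  \begin{align*}
    \Var V(I)\le n\,\E m_1^2\le n(\E m_1)^{2/3}(\E m_1^4)^{1/3}\le C|I|^{8/3}/n.
  \end{align*}
  The maximum in question is at most $\sum_{I\in\D\cup\{I_0\}}|V(I)-\E V(I)|$.
  This sum has expectation at most $Cn^{-1/2}(1+\sum_{l\ge0}2^l2^{-4l/3})\le Cn^{-1/2}$.
\end{proof}

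\subsection{Overfitting}\label{ss:overfit}

The scores behave differently.
We construct a family from the data whose score is too small.

\begin{lemma}\label{lem:overfit}
  There are an absolute constant $c_0>0$ and a random disjoint family $\F^*\subset\D$ such that, with $\eta=c_0\sqrt{\lambda_n/n}$ and $\bar\mu=\E\mu(\F^*)$,
  \begin{align*}
    \mu(\F^*)=\bar\mu+\OP
    \quad\text{and}\quad
    \PP\{\risk_{\F^*}-\CV_{\F^*}\ge4\eta\}\to1.
  \end{align*}
\end{lemma}

\begin{proof}
  \emph{Signs that enter the score linearly.}
  We call a node a \emph{centre} if its two adjacent gaps lie in $[1,2)$ and the next gap on either side lies in $[1/4,1/2]$.
  The two neighbours of a centre are not centres.
  Let $\G$ be the $\sigma$-algebra generated by the nodes and by the signs of all nodes that are not centres.

  Let $\F\subset\D$ be disjoint and $X_i$ a centre.
  The intervals in $\D$ are shorter than $1/4$, so a node enters a prediction only if it is less than $1/4$ farther away than the nearest node.
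  This has three consequences.
  \begin{enumerate}[(a)]
    \item The sign $y_i$ enters $R_\F(x)$ only for $x$ between the two neighbours of $X_i$.
    There $d_1(x)<1$, so $R_\F(x)^2=1$ almost everywhere.
    Thus $\risk_\F$ is $\G$-measurable.
    \item The sign $y_i$ enters no leave-one-out prediction.
    Indeed, each neighbour of $X_i$ has another node within distance $1/2$, and every other node is closer by at least one to a neighbour of $X_i$ than to $X_i$.
    \item The leave-one-out prediction $r_i(\F)$ at $X_i$ is the mean of the signs of its two neighbours if both adjacent gaps lie in the same member of $\F$.
    Otherwise it is the sign $r_i(\emptyset)$ of the nearer neighbour.
  \end{enumerate}
  For centres put $\varepsilon_i=-y_ir_i(\emptyset)$.
  Given $\G$, these are independent uniform signs.
  For $I\in\D$ let $A(I)$ be the set of centres whose neighbours have opposite signs and whose adjacent gaps both lie in $I$.
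  Put $\Gamma(I)=\sum_{i\in A(I)}\varepsilon_i$.
  By (c), $y_ir_i(\F)$ is zero if $i\in A(I)$ for some $I\in\F$, and it is $-\varepsilon_i$ otherwise.
  Expanding the squares in the score, we find
  \begin{align}\label{eq:split}
    n(\risk_\F-\CV_\F)=W_\F-2\sum_{\text{centres }i}\varepsilon_i+2\sum_{I\in\F}\Gamma(I),
  \end{align}
  where $W_\F=n\,\E\{\risk_\F-\CV_\F\mid\G\}$.
  By \eqref{eq:fixedF} we have $\E|W_\F|\le C\sqrt n$.

  \emph{Counting centres.}
  Let $A'(I)\subset A(I)$ consist of the centres with one adjacent gap in each half of $I$.
  The sets $A'(I)$, $I\in\D$, are pairwise disjoint.
  The four gaps around a given node have the joint density
  \begin{align*}
    \frac{(n-1)(n-2)(n-3)(n-4)}{n^4}\Big(1-\frac{g_1+g_2+g_3+g_4}n\Big)^{n-5},
  \end{align*}
  which lies between $c$ and $1$ on the relevant region.
  Hence there is an absolute $c_1>0$ with
  \begin{align*}
    2c_1n|I|^2\le\E|A'(I)|\le\E|A(I)|\le n|I|^2.
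  \end{align*}
  Let $N$ be either of the two cardinalities.
  Resampling $(X_j,y_j)$ removes a centre from the set only if $X_j$ is one of the five nodes defining it, or if the new node falls into the arc of length at most five that they span.
  Thus $(N-N_j')_+\le10$ and $\sum_j\E(N-N_j')_+\le10\,\E N$.
  By \eqref{eq:es},
  \begin{align}\label{eq:varN}
    \Var N\le100\,\E N.
  \end{align}
  We call $I$ \emph{good} if $|A'(I)|\ge c_1n|I|^2$.
  This event is $\G$-measurable.
  Since $n|I|^2\ge n^{1/5}$, it fails with probability at most $Cn^{-1/5}$.

  \emph{Choice of the family.}
  Let $Y_I=\sum_{i\in A'(I)}\varepsilon_i$.
  A standard normal variable exceeds $\sqrt{\log J}$ with probability of order $(J\log J)^{-1/2}$.
  For good $I$ and large $n$, the Berry--Esseen theorem therefore gives
  \begin{align*}
    \PP\big\{Y_I\ge\sqrt{|A'(I)|\log J}\bigm|\G\big\}\ge1/J.
  \end{align*}
  Using an independent auxiliary variable for each $I\in\D$, we \emph{mark} $I$ with conditional probability exactly $1/J$ given $\G$.
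  A good interval is marked only if $Y_I\ge\sqrt{|A'(I)|\log J}$, and its mark depends on the $\varepsilon_i$ only through $Y_I$.
  Any other interval is marked without reference to the $\varepsilon_i$.
  The marks are then independent of each other and of $\G$.

  Let $\F^*$ consist of the marked intervals that lie in no larger marked interval, and let $\pi_I=\PP\{I\in\F^*\}$.
  Each point of $[1,2)$ lies in $J$ intervals of $\D$, so
  \begin{align*}
    \sum_{I\in\D}\pi_I|I|=1-(1-1/J)^J\in[1/2,1].
  \end{align*}
  The event $I\in\F^*$ is determined by the marks of $I$ and of the larger intervals containing it.
  Given $\G$, it is thus independent of the signs in $A(I)\setminus A'(I)$.
  If $I$ is not good, it is independent of all signs in $A(I)$.
  For $\Gamma^*=\sum_{I\in\F^*}\Gamma(I)$ we obtain
  \begin{align*}
    \E\{\Gamma^*\mid\G\}\ge\sqrt{c_1n\log J}\sum_{I\text{ good}}\pi_I|I|.
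  \end{align*}
  By Markov's inequality, the last sum is at least $1/4$ with probability $1-O(n^{-1/5})$.

  \emph{Fluctuations.}
  The coarsest level of $\D$ has at most $2n^{1/3}$ intervals.
  Given $\G$, the contributions to $\Gamma^*$ from inside these intervals are independent.
  The one from inside $I$ has modulus at most $|A(I)|$, and $\E|A(I)|^2\le Cn^{2/3}$ by \eqref{eq:varN}.
  So $\E\Var(\Gamma^*\mid\G)\le Cn$.
  In the same way, $\mu(\F^*)$ is a sum of at most $2n^{1/3}$ independent terms.
  They lie in $[0,2n^{-2/3}]$ by Lemma~\ref{lem:risk}, so $\Var\mu(\F^*)\le8/n$.
  This proves the first assertion.

  Finally, $\F^*$ is independent of $\G$, whence $\E|W_{\F^*}|\le\max_\F\E|W_\F|\le C\sqrt n$.
  The sum over all centres in \eqref{eq:split} has variance at most $n$.
  With probability tending to one we therefore have
  \begin{align*}
    \risk_{\F^*}-\CV_{\F^*}\ge\frac12\sqrt{\frac{c_1\log J}n}+\OP.
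  \end{align*}
  Since $\log J/\lambda_n\to1$, the second assertion holds with $c_0=\sqrt{c_1}/16$.
\end{proof}

It remains to add a slightly better competitor which the score overlooks.

\begin{theorem}\label{thm:lower}
  Let the nodes be uniform on $\T$.
  There are an absolute constant $c>0$, step functions $f_n\colon\T\to\{-1,1\}$, and finite sets $H_n\subset\K$ with the following property.
  For $n$ samples $\bm Z$ of $f_n$, with probability tending to one as $n\to\infty$, every minimizer $\hat k$ of $\CV(\bm Z,\cdot)$ over $H_n$ satisfies
  \begin{align*}
    \risk(R_{\hat k}(\bm Z))-\min_{k\in H_n}\risk(R_k(\bm Z))&\ge c\sqrt{\frac{\log\log n}n},\\
    \risk(R_{\hat k}(\bm Z))-\CV(\bm Z,\hat k)&\ge c\sqrt{\frac{\log\log n}n}.
  \end{align*}
  In particular, the lower bound in \eqref{eq:main} holds for large $n$.
\end{theorem}

\begin{proof}
  The map $u\mapsto\E V([1,1+u))$ is continuous and vanishes at $u=0$.
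  At $u=1$ it is at least the probability that a given point has no node within distance one and exactly two nodes, of opposite signs, at a distance in $[1,2)$.
  This probability is at least $c$.
  As $0\le\bar\mu\le2n^{-1/3}$, we can choose $I_0=[1,1+u)$ with $\mu(\F_0)=\bar\mu+2\eta$.

  Let $\mathcal H$ be the set of disjoint families $\F\subset\D$ with $\mu(\F)\le\bar\mu+\eta$.
  By Lemma~\ref{lem:risk} and \eqref{eq:fixedF},
  \begin{align*}
    \risk_{\F_0}&=2-\bar\mu-2\eta+\OP,\\
    \CV_{\F_0}&=2-\bar\mu-2\eta+\OP,\\
    \min_{\F\in\mathcal H}\risk_\F&\ge2-\bar\mu-\eta+\OP.
  \end{align*}
  Note that $\eta\sqrt n\to\infty$.
  By Lemmata~\ref{lem:risk} and \ref{lem:overfit}, with probability tending to one we have $\F^*\in\mathcal H$ and $\CV_{\F^*}\le2-\bar\mu-3\eta$.
  Consequently, with probability tending to one,
  \begin{align}\label{eq:final}
    \min_{\F\in\mathcal H}\CV_\F<\CV_{\F_0}
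    \quad\text{and}\quad
    \min_{\F\in\mathcal H}\risk_\F>\max\Big\{\risk_{\F_0},\min_{\F\in\mathcal H}\CV_\F\Big\}+\frac\eta2.
  \end{align}
  By \eqref{eq:surrogate}, the same is true for the actual scores and risks of the samples of $f$, with $\eta/3$ in place of $\eta/2$.
  That event involves only $f$ and the nodes, which are independent.
  By Fubini's theorem its probability tends to one for some deterministic choice $f=f_n$.

  For fixed $n$ the inequalities are strict and involve finitely many families.
  Hence, for $\beta$ large enough, they persist for the kernels \eqref{eq:plateau} outside an event of probability $1/n$.
  We put $H_n=\{k_{\F,\beta}:\F\in\mathcal H\cup\{\F_0\}\}$.
  The first inequality in \eqref{eq:final} shows that every minimizer comes from $\mathcal H$, and the second one gives both assertions.
\end{proof}

\begin{remark}
  \begin{enumerate}[(i)]
    \item Each kernel in $H_n$ obeys the bound $Cn^{-1/2}$ of Corollary~\ref{cor:single}, but the minimizer does not.
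    So an inequality for fixed kernels cannot in general be applied to the selected one, even for nonincreasing kernels and uniform nodes.
    \item The kernels may be cut off at arbitrary radii $1/h\ge3n^{-1}\log n$, in the original units, to make them locally supported as in \cite{BH22}.
    With probability tending to one all gaps are shorter than this, and then the limit rules do not change.
  \end{enumerate}
\end{remark}

\subsection{Role of the assumptions}\label{ss:assumptions}

Two examples show that Theorem~\ref{thm:upper} fails entirely without monotonicity or without an assumption on $\rho$.
We return to the usual distance on $\T$.

\begin{example}
  Let $\rho$ be uniform, and let $f$ be $1$ on one half of the circle and $-1$ on the other.
  Given the samples, let $k$ vanish at the distances between nodes with opposite values and be one elsewhere.
  Almost surely all pairwise distances differ.
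  If each half contains at least two nodes, then $\CV(\bm Z,k)=0$.
  But $R_k(\bm Z)$ is constant almost everywhere, so its risk is at least one.
\end{example}

\begin{example}\label{ex:nonuniform}
  Let $n\ge2$, $r=1/(10n)$, $\delta=r/(100n)$, and $r_b=r+20b\delta$ for $1\le b\le n$.
  For each $b$ we take three arcs of length $\delta$ with midpoints
  \begin{align*}
    b/n-r_b,\qquad b/n,\qquad b/n+r_b+3\delta.
  \end{align*}
  Let $\rho$ be uniform on these $3n$ arcs, and let $f$ be $-1$ on the right arcs and $1$ elsewhere.
  The intervals $I_b=[r_b-\delta,r_b+5\delta)$ are disjoint.
  Two points of the support have their distance in $I_b$ exactly if one lies in the middle arc and the other in an outer arc of triple $b$.

  Let $\F$ consist of those $I_b$ for which the middle arc contains no node and each outer arc contains exactly one.
  No distance between two nodes lies in a member of $\F$, so $R_\F$ and the nearest neighbour rule $R_\emptyset$ have the same score.
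  On the support of $\rho$ they differ only on the middle arcs of these triples.
  There $R_\emptyset=1=f$ and $R_\F=0$.
  The risks thus differ by $|\F|/(3n)$, and
  \begin{align*}
    \E|\F|=n\,\frac{n(n-1)}{9n^2}\Big(1-\frac1n\Big)^{n-2}\ge\frac n{9\mathrm e}.
  \end{align*}
  Both rules are limits of models with kernels in $\K$.
  Hence $\E\{\Delta(\bm Z)\}\ge1/(54\mathrm e)$.
\end{example}

\section{Conclusion}

We asked how far a bound on the difference of score and risk extends from one Shepard kernel to a kernel chosen by cross-validation.
For bounded functions and uniform nodes on the circle, the worst expected excess risk over families of nonincreasing kernels has the exact order $\sqrt{\log\log n/n}$.
The upper bound holds on all homogeneous domains, independently of the dimension.
The lower bound comes from steep kernels with plateaus on many scales.

Some questions remain open.
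Our lower bound uses functions that oscillate faster as $n$ grows, and its statement on the excess risk concerns a subfamily of $\K$.
We have not determined the excess risk of the minimizer over the whole class, nor the order for a fixed smooth function.
The upper bound is proved in expectation.
It would be useful to have exponential tails for it and to extend it to densities that are bounded above and below.

\end{document}
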